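# Alternating Spectral and Entrywise Methods Need Polynomially Many Rounds to Approximate Stable Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast first-order methods of Aybat, Goldfarb and Iyengar solve an $m\times n$ stable principal component pursuit (SPCP) problem, $m\le n$, to relative error $\epsilon$ with $O(\sqrt m/\epsilon)$ singular value decompositions (SVDs). We show that a power of $m$ is unavoidable for methods that start from the data matrix and alternate spectral and entrywise steps respecting the symmetries of the nuclear and $\ell_1$ norms. For an absolute constant $c>0$, all large $m\le n$ and every relative noise level in $[0,1/2]$, we construct an instance with the standard weight on which $m^c$ such rounds cannot come within a factor $m^c$ of the optimal value. A round may contain any number of SVDs, and all scalar parameters may be tuned to the instance. On the same instance, the nuclear-norm component of every $m^c$-approximate solution has Frobenius norm at least $m^c$ times that of the data. This extends the bound to the algorithm NSA with inexact SVDs, when it is started at zero with nondecreasing penalties. The construction uses algebraic geometry codes. The exponent $c$ is very small, and the instances are worst-case ones, not drawn from the usual recovery model.

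## 1. Introduction

Suppose that a data matrix $D\in\mathbb R^{m\times n}$, $m\le n$, is the sum of a low-rank matrix, a sparse matrix and a noise matrix of Frobenius norm at most $\delta$. Under incoherence and random support assumptions, the first two terms can be recovered exactly when $\delta=0$ [5], and stably when $\delta>0$ [23], from the SPCP problem

$$
(P):\qquad F^*:=\min\{F(X,S):=\|X\|_*+\xi\|S\|_1:\ (X,S)\in\chi\},
$$

where $\xi=1/\sqrt n$ and $\chi:=\{(X,S):\|X+S-D\|_F\le\delta\}$. Here $\|\cdot\|_*$ and $\|\cdot\|_2$ are the nuclear and spectral norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise.

Aybat, Goldfarb and Iyengar [2] gave methods for $(P)$ that need $O(1/\epsilon)$ iterations, each dominated by one SVD; see also [3]. The hidden constant depends on the dimension. To see how, let

$$
h(X):=\min\{\xi\|S\|_1:\ (X,S)\in\chi\},
$$

whose proximal map is computed in [2]. Smoothing the nuclear norm with parameter $\mu$ changes it by at most $\mu m/2$. Hence $k$ accelerated proximal gradient steps [4, 21] from $X=0$ give a feasible pair with error at most

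$$
\frac{2\|X^*\|_F^2}{\mu(k+1)^2}+\frac{\mu m}{2},
$$

where $(X^*,S^*)$ is optimal. Since $\|X^*\|_F\le F^*$, a suitable $\mu$ gives relative error $2\sqrt m/(k+1)$. Thus $O(\sqrt m)$ SVDs suffice to come within a factor of two of $F^*$.

In this paper we show that no method of this kind can replace $\sqrt m$ by $m^{o(1)}$, even if it is allowed a polynomially large approximation factor. In Section 2 we define a linear space $\mathcal R_k(D)$. It contains every matrix obtainable from $D$ in $k$ rounds, where a round is any number of symmetry-respecting spectral steps followed by any number of symmetry-respecting entrywise steps.

**Theorem 1.1.** *There are absolute constants $c>0$ and $m_0$ with the following property. For all $n\ge m\ge m_0$ and $\sigma\in[0,1/2]$, there is a nonzero $D\in\mathbb R^{m\times n}$ such that, with $\xi=1/\sqrt n$ and $\delta=\sigma\|D\|_F$, every $(X,S)\in\chi$ with $F(X,S)\le m^cF^*$ satisfies*

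(i) *$X\notin\mathcal R_k(D)$ for all $k\le m^c$;*

(ii) *$\|X\|_F\ge m^c\|D\|_F$.*

By part (i), the worst-case number of rounds needed for a 2-approximation is $m^{\Theta(1)}$. Part (ii) involves no model of computation. It says that the two components of any good decomposition must almost entirely cancel.

Lower bounds based on a chain along which information moves one link per step are classical. For proximal and splitting methods they were proved by Woodworth and Srebro [22], Li and Lin [15] and Ouyang and Xu [17], and for weak proximal oracles by Garber [11]. In these results the adversary chooses the functions or the constraints. In $(P)$ both norms and the weight $\xi$ are fixed, so the chain has to be built from these two norms alone. Our rounds resemble the walk refinement of Lichter, Ponomarenko and Schweitzer [16], whose lower bound concerns distinguishing graphs rather than approximation. Symmetry of an algorithm is also a known source of lower bounds in learning theory [1].

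The proof has three parts. Section 3 builds a chain of low-rank matrices that would be hard to find if a certain thin set of entries were expensive and all other entries cheap. Replacing entries by products of orthogonal matrices gives them different $\ell_1$ costs without changing the nuclear norm. This device readily makes a thin algebraic set cheap, but we need to make one expensive. Section 4 overcomes the difficulty by replacing the set with one whose membership can be tested on a constant-size symbol, without increasing the spectral norm of any dual certificate. Section 5 turns these tests into costs. The theorem is proved in Section 6 and applied to NSA in Section 7.

Several ingredients come from other areas. Testing an inner product at a random prime is the basis of separations in communication complexity [6, 8]; separations with constant-cost tests appear in [13, 14]. Representing field elements by functions on a curve, so that products can be computed pointwise over a fixed alphabet, goes back to [9] and is used for secret sharing in [7]. The case distinction in Lemma 4.2 is the error-locator argument from decoding [18]. The bases in Sections 3 and 5 are finite-field versions of Dirac combs [10].

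## 2. Methods with Alternating Spectral and Entrywise Steps

Let $\mathcal G_*$ be the group of maps $X\mapsto UXV^T$ with $U,V$ orthogonal. Let $\mathcal G_1$ be the group of signed permutations of the $mn$ entries. For a set $\mathcal A$ of matrices, let $\mathrm{cl}_*(\mathcal A)$ be the set of matrices fixed by every element of $\mathcal G_*$ that fixes each member of $\mathcal A$. Define $\mathrm{cl}_1(\mathcal A)$ in the same way from $\mathcal G_1$. Both are linear spaces that contain $\mathcal A$ and increase with $\mathcal A$.

**Definition 2.1.** $\mathcal R_0(D):=\mathrm{cl}_1(\{D\})$ and $\mathcal R_{k+1}(D):=\mathrm{cl}_1(\mathrm{cl}_*(\mathcal R_k(D)))$.

A *spectral step* applies to stored matrices a map that commutes with $\mathcal G_*$. Its output lies in $\mathrm{cl}_*$ of its inputs. Examples are the product $AB^TC$ and any map $U\Sigma V^T\mapsto Ug(\Sigma)V^T$ with $g(0)=0$. These include singular value shrinkage and the gradient of the smoothed nuclear norm.

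An *entrywise step* applies a map that commutes with $\mathcal G_1$. An example is applying the same odd function of several variables at every position, as in soft or hard thresholding.

Linear combinations are steps of both kinds, and the definition does not restrict how scalars are chosen. The closed-form solutions of the subproblems in [2] consist of such steps. Hence the $k$-th iterates of all four algorithms in [2], and of ASALM [20], lie in $\mathcal R_k(D)$ when the starting matrices lie in $\mathcal R_0(D)$. This remains true with momentum, restarts, line searches and adaptive penalties.

The definition does not cover random matrices, SVDs of arbitrarily selected submatrices, or a truncation that splits a multiple singular value. Section 7 treats some perturbations of this kind.

We use two kinds of subspaces. A *sign space* is the span of $\{0,\pm1\}$-matrices with disjoint supports. A *block space* is a set

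$$
\Big\{\sum_i\sum_{l=1}^{d_i}U_{il}M_iV_{il}^T:\ M_i\text{ arbitrary}\Big\},
$$

where the columns of all the $U_{il}$ together are orthonormal, and so are those of the $V_{il}$.

**Lemma 2.2.** *A sign space is closed under $\mathrm{cl}_1$, and a block space is closed under $\mathrm{cl}_*$.*

*Proof.* It suffices to write each space as the common fixed space of some group elements. For a sign space, use the sign changes of entries outside the supports and the appropriately signed transpositions inside each support.

For a block space, use the left reflection that negates the orthogonal complement of the ranges of all $U_{il}$, and its analogue on the right. Add the maps that simultaneously negate the ranges of one $U_{il}$ and of $V_{il}$. These force block diagonal form. The maps that exchange $(U_{il},V_{il})$ with $(U_{il'},V_{il'})$ then force the repeated blocks to be equal. ∎

## 3. A Chain of Low-Rank Matrices

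Let $\mathbb F$ be a field of characteristic two with $Q\ge32$ elements, and let $\mathrm e(z):=(-1)^{\mathrm{Tr}\,z}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. A dot denotes the standard bilinear product of vectors or matrices. Throughout, $O(1)$ denotes an absolute constant.

A *line* is a subset of $\mathbb F^3$ obtained by fixing two coordinates. Its *direction* is the index of the free coordinate. Fix a generator $\gamma$ of $\mathbb F^\times$ and the planes

$$
\Pi_1=\{f_2=f_3\},\qquad \Pi_2=\{f_1=\gamma f_3\},\qquad \Pi_3=\{f_1=f_2\}.
$$

A line of direction $j$ is *active* if it lies in $\Pi_j$. The active lines are the three coordinate axes and

$$
\ell_{3i}=(*,\gamma^i,\gamma^i),\qquad \ell_{3i+1}=(\gamma^{i+1},*,\gamma^i),\qquad \ell_{3i+2}=(\gamma^{i+1},\gamma^{i+1},*),
$$

where subscripts are taken modulo $3(Q-1)$.

**Lemma 3.1.** *An inactive line contains at most two points of $\Pi_1\cup\Pi_2\cup\Pi_3$. The other active lines that meet $\ell_i$ are exactly $\ell_{i-1}$ and $\ell_{i+1}$.*

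*Proof.* The equation of $\Pi_j$ involves exactly the two coordinates other than $f_j$. So an inactive line of direction $j$ misses $\Pi_j$ and meets each other plane once. Two lines of different directions meet if and only if they agree in the coordinate that both fix. This gives the second claim. ∎

Let $j(i)$ be the direction of $\ell_i$, and let $p_i$ be the common point of $\ell_i$ and $\ell_{i+1}$. These points are distinct.

We now define matrices with row set $I=\{(x,A,\phi)\}$ and column set $J=\{(y,b,\psi)\}$, where

$$
x,y\in\mathbb F^{10},\qquad A,\psi\in\mathbb F^{3\times10},\qquad b,\phi\in\mathbb F^3.
$$

Thus $|I|=|J|=Q^{43}$. Fix distinct nonzero $\mu_1,\mu_2,\mu_3\in\mathbb F$. For $\omega=(f,W)\in\mathbb F^3\times\mathbb F^{3\times10}$, define $U_{x,\omega}\in\mathbb R^I$ and $V_{y,\omega}\in\mathbb R^J$ by

$$
\begin{aligned}
U_{x,\omega}(x,\;W+fx^T,\;\phi)&=Q^{-3/2}\,\mathrm e(\phi\cdot f),\\
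V_{y,\omega}(y,\;Wy+\mathrm{diag}(\mu)f,\;\psi)&=Q^{-15}\,\mathrm e(\psi\cdot W),
\end{aligned}
$$

with all other coordinates zero. Both families are orthonormal, since two members have either disjoint supports or different characters on the same support. Put $E_{x,y,\omega}:=U_{x,\omega}V_{y,\omega}^T$.

A *tile* is the set of entries with given $(x,A,y,b)$. Each $E_{x,y,\omega}$ is supported on one tile, namely the one for which

$$
W=A+fx^T,\qquad (x\cdot y+\mu_j)f_j=(b+Ay)_j\quad(j=1,2,3).\tag{3.1}
$$

Its entries there are

$$
Q^{-33/2}\,\mathrm e(\psi\cdot A)\,\mathrm e(\eta\cdot f),\qquad\text{where }\eta:=\phi+\psi x.\tag{3.2}
$$

We say that the tile *carries* the set of $f$ that solve (3.1). This set is a line of direction $j$ if $x\cdot y=\mu_j$ and $(b+Ay)_j=0$. If there is no such $j$, it has at most one point.

A tile is *active* if it carries an active line. Let $\Omega$ be the union of the active tiles. Let $\Omega_0\subset\Omega$ consist of the entries with $\eta_j=0$, where $j$ is the direction of the line carried by their tile.

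**Lemma 3.2.** *Each of $\Omega$ and $\Omega_0$ is the set of zeros of an $I\times J$ matrix over $\mathbb F$ of rank $O(1)$. For $\Omega$, this matrix can be chosen constant on tiles.*

*Proof.* The active tiles of direction $j$ are defined by three equations: $x\cdot y+\mu_j=0$, $(b+Ay)_j=0$, and the equation of $\Pi_j$ with $f_i=(b+Ay)_i/(\mu_i+\mu_j)$ for $i\ne j$. For $\Omega_0$ we add $\eta_j=0$. Each equation describes the zeros of a matrix of rank at most 11.

If $G$ and $G'$ have rank $O(1)$, so do the entrywise expressions $GG'$ and $G^2+GG'+\theta G'^2$. The first vanishes exactly on the union of the two zero sets. If $\theta$ is chosen so that $z^2+z+\theta$ has no root in $\mathbb F$, the second vanishes exactly on their intersection. Boundedly many such operations give the result. ∎

Define

$$
G_i^+:=\sum_W\ \sum_{x\cdot y=\mu_{j(i)}}E_{x,y,(p_i,W)},\qquad
G_i^-:=\sum_W\ \sum_{x\cdot y=\mu_{j(i)}}E_{x,y,(p_{i-1},W)}.
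$$

Each of these has exactly one term on every tile that carries $\ell_i$, and vanishes elsewhere. The matrices $G_i^\pm$ are mutually orthogonal, with squared Frobenius norm

$$
\Gamma:=Q^{30}(Q^{10}-1)Q^9\ge Q^{49}/2.
$$

For $1\le\kappa\le Q/2$, set

$$
\begin{aligned}
X^0&:=\sum_{f\in\ell_1\cup\dots\cup\ell_{Q-1}}\ \sum_{W,x,y}E_{x,y,(f,W)},&\qquad D^0&:=G_0^++G_Q^-,\\
Y_\kappa&:=\sum_{i=-\kappa}^{\kappa}(G_i^+-G_i^-),& R_\kappa&:=G_\kappa^+-G_{-\kappa}^-.
\end{aligned}
$$

Thus $X^0$ occupies a long arc of the cycle of lines, while $D^0$ occupies only its two ends. The matrix $Y_\kappa$ will serve as a dual certificate, up to the boundary term $R_\kappa$.

**Lemma 3.3.**

(i) *$\|X^0\|_*\le Q^{42}$, $\|D^0\|_F\le\|X^0\|_F$, and $X^0=D^0$ on $\Omega\setminus\Omega_0$.*

(ii) *$Y_\kappa$ is supported on $\Omega\setminus\Omega_0$, and*

$$
\|Y_\kappa\|_\infty\le1,\qquad\langle Y_\kappa,D^0\rangle=\Gamma,\qquad\|Y_\kappa-R_\kappa\|_2\le2Q^5.
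$$

*Proof.* (i) In the bases $U_{x,\omega}$ and $V_{y,\omega}$, the matrix $X^0$ is block diagonal with at most $Q^2Q^{30}$ all-ones blocks of order $Q^{10}$. This gives the first bound. The second holds because $D^0$ is a partial sum of the orthonormal terms of $X^0$.

Consider an active tile. If it carries $\ell_i$ with $1\le i\le Q-1$, then $D^0$ vanishes on it, and $X^0$ is the sum of (3.2) over $f\in\ell_i$. This sum is zero unless $\eta_{j(i)}=0$. If the tile carries $\ell_0$ or $\ell_Q$, then by Lemma 3.1 both matrices consist of the same single term there. On all other active tiles both vanish.

(ii) On a tile carrying $\ell_i$ with $|i|\le\kappa$, the matrix $Y_\kappa$ is the difference of (3.2) at $p_i$ and at $p_{i-1}$. These points differ only in coordinate $j(i)$, so the difference vanishes on $\Omega_0$. Its entries are at most $2Q^{-33/2}$ in absolute value. The inner product equals $\Gamma$ because $Y_\kappa$ contains the term $G_0^+$ and does not involve $G_Q^-$.

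Finally,

$$
Y_\kappa-R_\kappa=\sum_{i=-\kappa}^{\kappa-1}(G_i^+-G_{i+1}^-).
$$

This matrix is block diagonal, and its block at $\omega=(p_i,W)$ is $N_{j(i)}-N_{j(i+1)}$, where

$$
N_j(x,y):=\mathbf 1[x\cdot y=\mu_j]=\frac1Q\sum_{z\in\mathbb F}\mathrm e(z\mu_j)\,\mathrm e(z\,x\cdot y).
$$

The terms with $z=0$ cancel in the difference. For $z\neq0$, the matrix $(\mathrm e(z\,x\cdot y))_{x,y}$ is a Hadamard matrix of spectral norm $Q^5$. The last bound follows. ∎

## 4. Refinement by Algebraic Geometry Codes

We use the following known facts. For a divisor $\mathfrak a$ of a function field, $L(\mathfrak a)$ is its Riemann–Roch space.

**Theorem 4.1.** *Let $q=64^2$.*

(a) [12] *For each $i\ge1$ there is a function field with constant field $\mathbb F_q$, genus $g\le64^i$, and at least $63\cdot64^i$ rational places.*

(b) [19, Corollary 5.2.10] *A function field of genus $g$ over $\mathbb F_q$ has a place of every degree at least $4g+3$.*

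(c) [19, Theorem 1.5.17] *If $\deg\mathfrak a\ge2g-1$, then $\dim L(\mathfrak a)=\deg\mathfrak a+1-g$.*

Fix a function field as in (a), and put $\nu=5\cdot64^i$. Choose distinct rational places $P,P_1,\dots,P_{7\nu}$ and a place $\mathfrak p$ of degree $\nu$. From now on, $\mathbb F$ is the residue field of $\mathfrak p$, so $Q=q^\nu$. We call these values of $Q$ *admissible*. Each is the 64th power of the preceding one.

Define

$$
\mathcal L=L(3\nu P),\quad \mathcal L_1=L((\nu-1)P),\quad \mathcal L_2=L((5\nu+1)P-\mathfrak p),\quad \mathcal K=L(6\nu P-\mathfrak p).
$$

By (c), each space has $Q^{O(1)}$ elements, $|\mathcal L_1|\ge Q^{1/2}$, and evaluation at $\mathfrak p$ maps $\mathcal L$ onto $\mathbb F$. The product of an element of $\mathcal L_1$ and an element of $\mathcal L_2$ lies in $\mathcal K$.

By Lemma 3.2 we can write

$$
\Omega=\{(u,v)\in I\times J:\ \alpha_u\cdot\alpha'_v=0\},\qquad \alpha_u,\alpha'_v\in\mathbb F^r,\quad r=O(1),
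$$

where $\alpha_u$ depends only on $(x,A)$ and $\alpha'_v$ only on $(y,b)$.

A *clone* of row $u$ is a tuple $(u;a,s,z)$, and a clone of column $v$ is a tuple $(v;a',s',z')$, where

$$
a,a'\in\mathcal L^r,\quad a(\mathfrak p)=\alpha_u,\quad a'(\mathfrak p)=\alpha'_v,\quad s\in\mathcal L_1^{86},\quad s'\in\mathcal L_2^{86},\quad z,z'\in\mathcal K.
$$

Let $M_0$ be the number of elements of $\mathcal L^r$ with a prescribed value at $\mathfrak p$. Every row has $M_1=M_0|\mathcal L_1|^{86}|\mathcal K|$ clones, and every column has $M_2=M_0|\mathcal L_2|^{86}|\mathcal K|$. The sets $\tilde I,\tilde J$ of all clones satisfy

$$
n_0:=\max\{|\tilde I|,|\tilde J|\}=Q^{O(1)}.
$$

To a pair of clones we attach the function

$$
\Delta:=a\cdot a'+s\cdot s'+z+z'\in L(6\nu P).
$$

For a matrix $Y$ supported on $\Omega$, define $\mathcal TY\in\mathbb R^{\tilde I\times\tilde J}$ as follows. Its entry at a pair of clones of $(u,v)$ is

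$$
\frac{|\mathcal K|}{\sqrt{M_1M_2}}\;Y_{uv}\,\mathbf 1[\Delta=0].
$$

**Lemma 4.2.** *If $\Delta=0$ for a pair of clones of $(u,v)$, then $(u,v)\in\Omega$. For all $Y,Y'$ supported on $\Omega$,*

$$
\langle\mathcal TY,\mathcal TY'\rangle=|\mathcal K|\langle Y,Y'\rangle,\qquad\|\mathcal TY\|_\infty\le\|Y\|_\infty,\qquad\|\mathcal TY\|_2\le\|Y\|_2.
$$

*Proof.* The first claim follows from $\Delta(\mathfrak p)=\alpha_u\cdot\alpha'_v$. If $(u,v)\in\Omega$, then $a\cdot a'\in\mathcal K$, so exactly one $z'$ gives $\Delta=0$ once the other variables are fixed. This proves the inner product formula. The entrywise bound holds because $M_1,M_2\ge|\mathcal K|$.

It remains to bound the spectral norm. As a matrix in $(z,z')$, the indicator $\mathbf 1[\Delta=0]$ is the translation of $\mathcal K$ by $a\cdot a'+s\cdot s'$. The characters $\lambda:\mathcal K\to\{\pm1\}$ diagonalize all translations. Hence $\mathcal TY$ is orthogonally equivalent to $\bigoplus_\lambda Y^\lambda\otimes H_\lambda^{\otimes86}$, where

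$$
Y^\lambda_{(u,a),(v,a')}=\frac{Y_{uv}\,\lambda(a\cdot a')}{M_0},\qquad
H_\lambda=\left(\frac{\lambda(tt')}{\sqrt{|\mathcal L_1||\mathcal L_2|}}\right)_{t\in\mathcal L_1,\ t'\in\mathcal L_2},
$$

and the entries of $Y^\lambda$ with $(u,v)\notin\Omega$ are zero. Note that $\|H_\lambda\|_2\le\|H_\lambda\|_F=1$. Fix $\lambda$.

**Case 1: for every nonzero $t\in\mathcal L_1$, $\lambda$ is nontrivial on $t\mathcal L_2$.** The rows of $H_\lambda$ are then orthogonal, so $\|H_\lambda\|_2=|\mathcal L_1|^{-1/2}\le Q^{-1/4}$. Also

$$
\|Y^\lambda\|_2\le\|Y^\lambda\|_F=\|Y\|_F\le Q^{43/2}\|Y\|_2.
$$

The summand therefore has norm at most $Q^{43/2-86/4}\|Y\|_2=\|Y\|_2$.

**Case 2: $\lambda$ is trivial on $t\mathcal L_2$ for some nonzero $t\in\mathcal L_1$.** The divisor $\mathfrak d:=\mathrm{div}(t)+(\nu-1)P$ is effective of degree $\nu-1$, so it does not contain $\mathfrak p$. Moreover,

$$
t\mathcal L_2=L(6\nu P-\mathfrak d-\mathfrak p).
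$$

By Theorem 4.1(c), evaluation at $\mathfrak p$ maps $L(3\nu P-\mathfrak d)$ onto $\mathbb F$. Choose lifts $\hat\alpha_u,\hat\alpha'_v\in L(3\nu P-\mathfrak d)^r$ of $\alpha_u,\alpha'_v$. Reindex the rows and columns of $Y^\lambda$ by writing

$$
a=\hat\alpha_u+a_0,\qquad a'=\hat\alpha'_v+a'_0,\qquad a_0,a_0'\in L(3\nu P-\mathfrak p)^r.
$$

The function $a\cdot a'-a_0\cdot a_0'=\hat\alpha_u\cdot a'+a_0\cdot\hat\alpha'_v$ lies in $L(6\nu P-\mathfrak d)$. For $(u,v)\in\Omega$ it also vanishes at $\mathfrak p$, and so lies in $t\mathcal L_2$. Thus $\lambda(a\cdot a')=\lambda(a_0\cdot a_0')$, and

$$
Y^\lambda=Y\otimes\big(\lambda(a_0\cdot a_0')/M_0\big)_{a_0,a_0'}.
$$

The second factor has Frobenius norm one. So this summand also has norm at most $\|Y\|_2$. ∎

## 5. Entry Weights from Orthogonal Bases

We say that a positive function $w$ on $\tilde I\times\tilde J$ is *realized in dimension $N$* if there are $N\times N$ orthogonal matrices $O_{\tilde u}$ and $O'_{\tilde v}$ such that every nonzero entry of $O_{\tilde u}^TO'_{\tilde v}$ has absolute value $1/w(\tilde u,\tilde v)$. This product then has $Nw(\tilde u,\tilde v)^2$ nonzero entries, and $1\le w\le\sqrt N$. By taking Kronecker products, a product of realized functions is realized in the product of the dimensions.

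Let $\mathcal H$ be the set of pairs of clones with $\Delta=0$ and $(u,v)\notin\Omega_0$. These will be the expensive entries.

**Lemma 5.1.** *There is a function $w$, realized in dimension $N=Q^{O(1)}$, with the following properties.*

(i) *Its value depends only on $\Delta$ and on whether $(u,v)\in\Omega_0$.*

(ii) *It equals a constant $\bar w$ on $\mathcal H$ and is at most $\bar w/(4n_0)$ elsewhere.*

*Proof.* We construct two factors.

For the first, use Lemma 3.2 to write $\Omega_0=\{\beta_u\cdot\beta'_v=0\}$ with $\beta_u,\beta'_v\in\mathbb F^d$ and $d=O(1)$. Appending the coordinates $(1,0)$ and $(0,1)$, respectively, we may assume that these vectors are nonzero.

For a subspace $K\subset\mathbb F^d$, translate each additive character of $K$ to each coset of $K$, extend it by zero, and normalize. This gives an orthonormal basis of $\mathbb R^{\mathbb F^d}$. A coset of $K$ and a coset of $K'$ are disjoint or meet in a coset of $K\cap K'$. So the inner products between the bases for $K$ and $K'$ are $0$ or $\pm|K\cap K'|/\sqrt{|K||K'|}$. Taking $K=\mathbb F\beta_u$ and $K'=(\beta'_v)^\perp$ realizes, in dimension $Q^d$, the function

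$$
w_1=\begin{cases}Q^{d/2-1},&(u,v)\in\Omega_0,\\ Q^{d/2},&\text{otherwise.}\end{cases}
$$

For the second factor, let $H=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, and attach the matrix $\bigotimes_iH^{\varepsilon_i}$ to each bit string $\varepsilon$. If rows and columns are assigned bit strings of equal length, these matrices realize $2^{\mathrm{dist}/2}$, where $\mathrm{dist}$ is the Hamming distance.

Fix a place $P_l$. The value $\Delta(P_l)$ is determined by the row symbol $(a,s,z)(P_l)$ and the column symbol $(a',s',z')(P_l)$. Both lie in the alphabet $\Sigma=\mathbb F_q^{r+87}$, which has size $O(1)$. Assign strings of length $2|\Sigma|$ as follows.

- A row receives the indicator vector of its symbol, followed by zeros.
- A column receives the indicator vector of the set of row symbols that would give $\Delta(P_l)\ne0$, followed by the complementary vector.

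The distance between these strings is $|\Sigma|-1+2\cdot\mathbf 1[\Delta(P_l)=0]$. Concatenating over $l=1,\dots,7\nu$ realizes, in dimension $2^{14|\Sigma|\nu}=Q^{O(1)}$, a function $w_2$ proportional to

$$
2^{\#\{l:\ \Delta(P_l)=0\}}.
$$

A nonzero element of $L(6\nu P)$ has at most $6\nu$ zeros. So the exponent is $7\nu$ when $\Delta=0$ and at most $6\nu$ otherwise.

Thus $w_1w_2$ is constant on $\mathcal H$ and smaller by a factor of at least $2^\nu=Q^{1/12}$ elsewhere. Since $n_0=Q^{O(1)}$, a constant power of $w_1w_2$ has the required properties. ∎

## 6. The Lower Bound

Let $C$ be a sufficiently large absolute constant. Given large $m\le n$, take the largest admissible $Q$ with $Q^C\le m$. Then $Q\ge m^{1/(64C)}$, and we may assume $m\ge8n_0^2N^2$.

### 6.1. The instance

Put $t_1=4n_0N$ and $t_2=\lceil n/(t_1\bar w^2)\rceil$. Since $n\ge t_1\bar w^2$,

$$
1\le\bar w^2t_1t_2/n\le2.
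$$

For $X\in\mathbb R^{\tilde I\times\tilde J}$, replace each entry $X_{\tilde u\tilde v}$ by the matrix

$$
\frac{X_{\tilde u\tilde v}}{N\sqrt{t_1t_2}}\;(O_{\tilde u}^TO'_{\tilde v})\otimes\mathbf 1_{t_1\times t_2}.
$$

The result has at most $m/2$ rows and $n/2$ columns. Pad it with zeros to obtain $\Phi(X)\in\mathbb R^{m\times n}$.

We have $\Phi(X)=N^{-1}U(X\otimes I_N)V^T$ for fixed $U,V$ with orthonormal columns. Hence

$$
\|\Phi(X)\|_*=\|X\|_*,\qquad N\|\Phi(X)\|_2=\|X\|_2,\qquad N\langle\Phi(X),\Phi(X')\rangle=\langle X,X'\rangle.\tag{6.1}
$$

Counting entries gives

$$
\xi\|\Phi(X)\|_1\le\sqrt2\sum_{\tilde u,\tilde v}\frac{w(\tilde u,\tilde v)}{\bar w}\,|X_{\tilde u\tilde v}|,\tag{6.2}
$$

$$
N\|\Phi(Y)\|_\infty\le\xi\|Y\|_\infty\quad\text{if $Y$ is supported on }\mathcal H.\tag{6.3}
$$

Let $m'$ and $n'$ be the largest powers of two not exceeding $m/2$ and $n/2$. Form $B\in\mathbb R^{m\times n}$ by placing $m'$ rows of a Hadamard matrix of order $n'$, multiplied by $\xi$, in rows and columns not used by $\Phi$. Then

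$$
\|B\|_2\le1,\qquad\|B\|_\infty=\xi,\qquad\|B\|_F\ge\sqrt m/4.
$$

The instance is

$$
\tilde D:=\frac{\mathcal TD^0}{|\mathcal K|},\qquad D_1:=\Phi(\tilde D),\qquad\delta:=\frac{\sigma\|D_1\|_F}{\sqrt{1-\sigma^2}},\qquad D:=D_1+\delta\frac{B}{\|B\|_F}.
$$

It satisfies $\delta=\sigma\|D\|_F\le\|D_1\|_F$ and

$$
\|D_1\|_F^2=\frac{2\Gamma}{N|\mathcal K|}\ge\frac34\|D\|_F^2.\tag{6.4}
$$

### 6.2. Approximate solutions

For $Y$ supported on $\Omega$, put $\Psi(Y):=N\Phi(\mathcal TY)/(2Q^5)$. The next lemma holds for all feasible pairs, however they are computed.

**Lemma 6.1.** *If $(X,S)\in\chi$ and $F(X,S)\le QF^*$, then*

$$
\langle\Psi(R_\kappa),X\rangle\ge\frac{\Gamma}{4Q^5}\qquad\text{for }1\le\kappa\le Q/2.
$$

*Proof.* We first bound $F^*$. Let $\tilde X$ have the entry $X^0_{uv}/\sqrt{M_1M_2}$ at every pair of clones of $(u,v)$. It has the same nonzero singular values as $X^0$. By Lemmas 3.3(i) and 4.2, $\tilde D-\tilde X$ vanishes on $\mathcal H$, and

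$$
\|\tilde D-\tilde X\|_1\le n_0\|\tilde D-\tilde X\|_F\le2n_0\|X^0\|_*.
$$

The pair $(\Phi(\tilde X),\Phi(\tilde D-\tilde X))$ is feasible. By (6.1), (6.2) and Lemma 5.1(ii),

$$
F^*\le2\|X^0\|_*\le2Q^{42}.
$$

Next, Lemmas 3.3(ii) and 4.2, together with (6.1) and (6.3), give

$$
\|\Psi(Y_\kappa-R_\kappa)+B\|_2\le1,\qquad\|\Psi(Y_\kappa)+B\|_\infty\le\xi,\qquad\langle\Psi(Y_\kappa),D_1\rangle=\frac{\Gamma}{2Q^5}.
$$

For every feasible pair it follows that

$$
\begin{aligned}
F(X,S)+\langle\Psi(R_\kappa),X\rangle
&\ge\langle\Psi(Y_\kappa)+B,\;X+S\rangle\\
&\ge\frac{\Gamma}{2Q^5}+\delta\|B\|_F-\delta\sqrt{\|B\|_F^2+\|\Psi(Y_\kappa)\|_F^2}\\
&\ge\frac{\Gamma}{2Q^5}-\frac{2\delta\|\Psi(Y_\kappa)\|_F^2}{\sqrt m}.
\end{aligned}
$$

By (6.1), both $\delta$ and $\|\Psi(Y_\kappa)\|_F$ are at most $Q^{O(1)}$, with exponents that do not depend on $C$. Since $m\ge Q^C$, the last fraction is at most one when $C$ is large. Finally, $\Gamma/(4Q^5)\ge Q^{44}/8\ge2Q^{43}+1$. So $F(X,S)\le QF^*\le2Q^{43}$ implies the claim. ∎

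### 6.3. Progress in one round

The clone data available to a row depend only on $(x,A)$, and those available to a column only on $(y,b)$. Hence $\tilde I\times\tilde J$ is partitioned into *copies* of tiles, one for each tile and each choice of $(a,s,z)$ and $(a',s',z')$. The function $\Delta$ is constant on each copy.

For $\mathcal S\subset\mathbb F^3$, let $\mathcal V(\mathcal S)$ be the span of all matrices obtained by placing some $E_{x,y,(f,W)}$ with $f\in\mathcal S$ on one copy of its tile. Each such matrix is the outer product of a copy of $U_{x,\omega}$ and a copy of $V_{y,\omega}$. These copies form orthonormal families, and for fixed $\omega$ all their outer products occur. Therefore $\mathcal V(\mathcal S)$ is a block space, and so is

$$
\mathcal W(\mathcal S):=\Phi(\mathcal V(\mathcal S))+\mathbb RB.
$$

Disjoint sets $\mathcal S$ give orthogonal spaces $\mathcal V(\mathcal S)$. Also,

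$$
\mathcal TG_i^+\in\mathcal V(\{p_i\}),\qquad\mathcal TG_i^-\in\mathcal V(\{p_{i-1}\}).\tag{6.5}
$$

Let $\mathcal S_k$ be the union of the lines $\ell_i$ whose index has cyclic distance at most $k$ from $\{0,Q\}$.

**Lemma 6.2.** *$\mathcal R_k(D)\subset\mathcal W(\mathcal S_{k+1})$ for all $k\ge0$.*

*Proof.* By (6.5), $D\in\mathcal W(\mathcal S_0)$. By Lemma 2.2, each $\mathcal W(\mathcal S_k)$ is closed under $\mathrm{cl}_*$. It therefore suffices to find a sign space between $\mathcal W(\mathcal S_k)$ and $\mathcal W(\mathcal S_{k+1})$.

If $w$ is constant on the support of a $\{0,\pm1\}$-matrix, then $\Phi$ maps it to a multiple of a $\{0,\pm1\}$-matrix. Moreover, $\Phi$ preserves disjointness of supports, and $B$ is a multiple of a $\{0,\pm1\}$-matrix supported elsewhere. So it is enough to find a sign space between $\mathcal V(\mathcal S_k)$ and $\mathcal V(\mathcal S_{k+1})$ with $w$ constant on the support of each generator. We do this on each copy of a tile that carries a point of $\mathcal S_k$.

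**Case 1: the tile is not active.** By Lemma 5.1(i), $w$ is constant on the copy. By Lemma 3.1, the tile carries at most two points of $\mathcal S_k$. So the restriction of $\mathcal V(\mathcal S_k)$ is spanned by one or two matrices with all entries $\pm1$. If there are two, replace them by their half-sum and half-difference. These have disjoint supports and span the same space.

**Case 2: the tile is active.** Let it carry the line $\ell$, of direction $j$. Since $\ell$ meets $\mathcal S_k$, Lemma 3.1 gives $\ell\subset\mathcal S_{k+1}$. By Fourier inversion in $f_j$, the matrices (3.2) with $f\in\ell$ have the same span as

$$
\mathrm e\Big(\psi\cdot A+\sum_{i\ne j}\eta_if_i\Big)\,\mathbf 1[\eta_j=\theta],\qquad\theta\in\mathbb F.
$$

These have disjoint supports, and $w$ is constant on each support by Lemma 5.1(i). ∎

### 6.4. Proof of Theorem 1.1

Let $(X,S)\in\chi$ satisfy $F(X,S)\le QF^*$.

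Take $\kappa=Q/2$. By (6.5), $\mathcal TR_\kappa\in\mathcal V(\{p_{Q/2},\,p_{-Q/2-1}\})$. The lines $\ell_i$ through these two points have indices at cyclic distance at least $Q/2-1$ from $\{0,Q\}$. So for $k\le Q/4$ neither point lies in $\mathcal S_{k+1}$, and Lemma 6.2 shows that $\Psi(R_\kappa)$ is orthogonal to $\mathcal R_k(D)$. By Lemma 6.1,

$$
X\notin\mathcal R_k(D)\qquad\text{for }k\le Q/4.
$$

The matrices $\Psi(R_1),\dots,\Psi(R_{Q/2})$ are mutually orthogonal, each with squared norm $N|\mathcal K|\Gamma/(2Q^{10})$. Bessel's inequality, Lemma 6.1 and (6.4) give

$$
\|X\|_F^2\ge\frac Q2\cdot\frac{\Gamma}{8N|\mathcal K|}=\frac Q{32}\|D_1\|_F^2\ge\frac Q{49}\|D\|_F^2.
$$

Set $c=1/(256C)$. Every admissible $Q$ exceeds $7^4$, so $m^c\le Q^{1/4}\le\sqrt Q/7\le Q/4$. Both parts of the theorem follow. ∎

**Remark 6.1.** The exponent $c$ is very small, mainly because of the alphabet in Lemma 5.1. We have not determined the best exponent for a 2-approximation, which lies between $c$ and $1/2$. The theorem does not exclude fast convergence under the recovery assumptions of [5, 23].

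## 7. NSA with Inexact Singular Value Decompositions

Rounding errors and randomized or truncated SVDs can move an iterate out of $\mathcal R_k(D)$. Part (ii) of Theorem 1.1 still applies. It gives a polynomial lower bound for any method whose $k$-th iterate has norm at most a fixed polynomial in $k$ times $\|D\|_F$. We verify this for the algorithm NSA of [2].

Let $\mathrm{shr}_\tau$ be singular value shrinkage with threshold $\tau$, and let $T_k$ be the Lagrange multiplier divided by the penalty $\rho_k$. With an error $\mathcal E_k$ in the spectral step, NSA reads

$$
\begin{aligned}
X_{k+1}&=\mathrm{shr}_{1/\rho_k}(Z_k-T_k)+\mathcal E_k,\\
(Z_{k+1},S_{k+1})&\in\operatorname*{argmin}_{(Z,S)\in\chi}\Big\{\xi\|S\|_1+\frac{\rho_k}2\|Z-X_{k+1}-T_k\|_F^2\Big\},\\
T_{k+1}&=\frac{\rho_k}{\rho_{k+1}}\,(T_k+X_{k+1}-Z_{k+1}).
\end{aligned}
$$

**Corollary 7.1.** *Run NSA on the instance of Theorem 1.1 from $Z_0=T_0=0$, with any positive nondecreasing penalties and any errors satisfying $\|\mathcal E_k\|_F\le\|D\|_F$. Then*

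$$
F(Z_k,S_k)>m^cF^*\qquad\text{for }1\le k<m^c/2-1.
$$

*Proof.* For $k\ge1$ we have $\rho_kT_k\in\partial h(Z_k)$, and $D$ minimizes $h$. Hence $\langle T_k,Z_k-D\rangle\ge0$, which also holds for $k=0$. With $d_k:=\|Z_k-D+T_k\|_F$, this gives

$$
\|Z_k-D\|_F\le d_k,\qquad\|Z_k-T_k\|_F\le d_k+\|D\|_F.
$$

Since $\rho_{k+1}\ge\rho_k$, it also gives

$$
d_{k+1}\le\Big\|Z_{k+1}-D+\frac{\rho_{k+1}}{\rho_k}T_{k+1}\Big\|_F=\|X_{k+1}+T_k-D\|_F.
$$

Write

$$
X_{k+1}+T_k-D=\tfrac12(Z_k-D+T_k)+\tfrac12(2\,\mathrm{shr}_{1/\rho_k}-\mathrm{id})(Z_k-T_k)-\tfrac12D+\mathcal E_k.
$$

The map $2\,\mathrm{shr}_\tau-\mathrm{id}$ does not increase the Frobenius norm, so $d_{k+1}\le d_k+2\|D\|_F$. As $d_0=\|D\|_F$, we obtain $\|Z_k\|_F\le(2k+2)\|D\|_F$. Now apply Theorem 1.1(ii). ∎

## References

[1] E. Abbe and E. Boix-Adserà, *On the non-universality of deep learning: quantifying the cost of symmetry*, arXiv:2208.03113.

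[2] N. S. Aybat, D. Goldfarb and G. Iyengar, *Fast first-order methods for stable principal component pursuit*, arXiv:1105.2126.

[3] N. S. Aybat, D. Goldfarb and S. Ma, *Efficient algorithms for robust and stable principal component pursuit problems*, arXiv:1309.6976.

[4] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009).

[5] E. J. Candès, X. Li, Y. Ma and J. Wright, *Robust principal component analysis?*, J. ACM, 58 (2011).

[6] A. Chattopadhyay, S. Lovett and M. Vinyals, *Equality alone does not simulate randomness*, Computational Complexity Conference, 2019.

[7] H. Chen and R. Cramer, *Algebraic geometric secret sharing schemes and secure multi-party computations over small fields*, CRYPTO, 2006.

[8] T.-M. Cheung, H. Hatami, K. Hosseini and M. Shirley, *Separation of the factorization norm and randomized communication complexity*, Computational Complexity Conference, 2023.

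[9] D. V. Chudnovsky and G. V. Chudnovsky, *Algebraic complexities and algebraic curves over finite fields*, J. Complexity, 4 (1988).

[10] D. L. Donoho and P. B. Stark, *Uncertainty principles and signal recovery*, SIAM J. Appl. Math., 49 (1989).

[11] D. Garber, *Complexities of weak proximal oracle methods for composite convex optimization*, arXiv:2609.24423.

[12] A. Garcia and H. Stichtenoth, *On the asymptotic behaviour of some towers of function fields over finite fields*, J. Number Theory, 61 (1996).

[13] M. K. Goh and H. Hatami, *Communication complexity of point-line incidences over the reals*, preprint, 2026. Cited from memory for credit only; no result from it is used.

[14] M. Göös, N. Harms and A. Riazanov, *Equality is far weaker than constant-cost communication*, preprint, 2025.

[15] H. Li and Z. Lin, *Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis*, arXiv:1608.06366.

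[16] M. Lichter, I. Ponomarenko and P. Schweitzer, *Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm*, arXiv:1905.03008.

[17] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, arXiv:1808.02901.

[18] A. N. Skorobogatov and S. G. Vlăduţ, *On the decoding of algebraic-geometric codes*, IEEE Trans. Inform. Theory, 36 (1990).

[19] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed., Springer, 2009.

[20] M. Tao and X. Yuan, *Recovering low-rank and sparse components of matrices from incomplete and noisy observations*, SIAM J. Optim., 21 (2011).

[21] P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript, 2008.

[22] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, arXiv:1605.08003.

[23] Z. Zhou, X. Li, J. Wright, E. J. Candès and Y. Ma, *Stable principal component pursuit*, IEEE International Symposium on Information Theory, 2010.
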